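\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\mre}{\mathrm{e}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\mri}{\mathrm{i}}

\title{Solution sets under the proximal Polyak-{\L}ojasiewicz condition:\\
a geometric characterization via global exponential stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal Polyak-{\L}ojasiewicz (PL) condition is a standard substitute for strong convexity in composite optimization. It allows a continuum of minimizers. For smooth objective functions this continuum is a manifold, and its possible shapes have recently been classified. In this paper, we address the nonsmooth case by viewing the solution set as the set of equilibria of the proximal gradient flow. We show that the sets that occur are exactly the globally exponentially stable sets of equilibria of Lipschitz differential equations. We then describe them by a metric property, linear contractibility: each ball of the set can be shrunk to a point inside a concentric ball of proportional radius. Every solution set has this property and, in the plane, every closed set with this property is a solution set. In higher dimensions knots obstruct the converse, but all obstructions disappear when variables are added: a closed set $S\subseteq\bbR^n$ is linearly contractible if and only if $S\times\{0\}\times\bbR\subseteq\bbR^{2n+1}$ is a solution set. The same statements hold for the minimizers of functions with a Lipschitz continuous gradient that satisfy the classical PL inequality.
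\end{abstract}

\section{Introduction}

Problems in which a smooth function is minimized together with a convex regularizer are common in control, estimation, and learning. Many of them are not strongly convex, and their minimizers are often not isolated. The Polyak-{\L}ojasiewicz (PL) inequality~\cite{pol63,loj63} and its proximal versions~\cite{karnutsch16} have become the usual means of proving exponential convergence in this situation. It is therefore important to understand which problems can satisfy such an inequality.

The proximal gradient flow~\cite{ant94,bol03,abbatt15} brings this question into the realm of stability theory. Hassan-Moghaddam and Jovanovi\'c~\cite{mogjov21} proved that its equilibrium is globally exponentially stable for strongly convex problems. They also showed that the forward-backward (FB) envelope decays exponentially under a proximal PL condition. Analogous results for the objective function are given in~\cite{gokdavbul24}, and rates for the trajectories under {\L}ojasiewicz-type inequalities in~\cite{botcse18}. These works describe how fast the flow converges. We ask what it converges to: \emph{which sets can be the solution set of a problem that satisfies the proximal PL condition?}

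For smooth objective functions the answer is known. Rebjock and Boumal~\cite{rebbou23} showed that the minimizers of a $C^2$ PL function form a submanifold. Boumal, Criscitiello, and Rebjock~\cite{boucrireb26} proved that a properly embedded submanifold $S\subseteq\bbR^n$ is the set of minimizers of a $C^\infty$ globally PL function if and only if some diffeomorphism $\bbR^n\to S\times\bbR^k$ maps $S$ onto $S\times\{0\}$. In particular, $S$ is contractible, and it is a single point if it is compact. Sontag~\cite{son26} obtained the same sets under weaker gradient dominance. At the other extreme, if the inequality is imposed on limiting subgradients of an arbitrary function, every closed set occurs~\cite{gar23}. Composite problems lie between these two cases, and so do functions with a Lipschitz continuous gradient, for which the PL inequality was introduced. Here, examples such as convex sets and a cross~\cite{rebbou23} show that the smooth theory fails, but we are not aware of a result that replaces it.

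In this paper, we provide such a result. We first show that a set is the solution set of a proximal PL problem if and only if some Lipschitz differential equation has it as a globally exponentially stable set of equilibria. This step adapts classical Lyapunov arguments, and it turns our question into one of feedback design. Our main contribution is the solution of this design problem in terms of linear contractibility. This property is necessary in every dimension and sufficient in the plane. In higher dimensions it is sufficient once we add auxiliary variables, all but one of which vanish on the solution set.

In Section~\ref{sec.setup}, we state the problem and collect the tools that we need. In Section~\ref{sec.ges}, we prove the equivalence with exponential stability and derive the necessary condition. In Section~\ref{sec.plane}, we characterize solution sets in the plane and, in Section~\ref{sec.general}, we treat arbitrary dimensions. We close with remarks in Section~\ref{sec.conclusion}.

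\section{Problem formulation and background}
\label{sec.setup}

We study the problem
\begin{equation}
\minimize_{x\in\bbR^n}\quad F(x):=f(x)+g(x),
\label{eq.main}
\end{equation}
where $f$ is smooth and $g:\bbR^n\to\bbR\cup\{+\infty\}$ is convex. Throughout, $\|\cdot\|$ is the Euclidean norm, $B(a,R)$ is a closed ball, $S$ is a nonempty closed set, and $d(x)$ is the distance from $x$ to $S$. Lipschitz continuity is global unless we say otherwise.

\subsection{Forward-backward envelope and the proximal PL condition}

For $\mu>0$, the FB envelope is
\begin{equation}
F_\mu(x):=\min_z\Big(f(x)+\langle\nabla f(x),z-x\rangle+g(z)+\tfrac{1}{2\mu}\|z-x\|^2\Big).
\label{eq.fbe}
\end{equation}
The minimum is attained at $z=\prox_{\mu g}(x-\mu\nabla f(x))$. Writing this point as $x-\mu G_\mu(x)$ defines the generalized gradient map $G_\mu$, and the proximal gradient flow is
\begin{equation}
\dot x=-\mu\,G_\mu(x).
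\label{eq.flow}
\end{equation}

\begin{assumption}
\label{as.pl}
The function $g$ is proper, closed, and convex, $f$ is twice continuously differentiable with an $L_f$-Lipschitz gradient, and $F^\star:=\inf F$ is finite. For some $\mu\in(0,1/L_f)$ and $\gamma>0$,
\[
\|G_\mu(x)\|^2\ \ge\ \gamma\,(F_\mu(x)-F^\star)\qquad\text{for all }x\in\bbR^n.
\]
\end{assumption}

We call $S\subseteq\bbR^n$ a \emph{PL set} if it is the set of minimizers of a problem~\eqref{eq.main} that satisfies Assumption~\ref{as.pl}.

This is the proximal PL condition of~\cite[Assumption~2]{mogjov21}. In the general setup of that paper $f$ is also convex, but its PL analysis does not use convexity and, as in~\cite{karnutsch16,gokdavbul24}, we do not require it. With convex $f$ one obtains just the closed convex sets, each of which is realized by $f=0$ and an indicator function $g$.

Under Assumption~\ref{as.pl}, $F_\mu$ is continuously differentiable and~\cite{stethepat17}
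\begin{gather}
\nabla F_\mu(x)=(I-\mu\nabla^2f(x))\,G_\mu(x),
\label{eq.grad}\\
F(x-\mu G_\mu(x))+\tfrac{\mu}{2}(1-\mu L_f)\|G_\mu(x)\|^2\ \le\ F_\mu(x)\ \le\ F(x).
\label{eq.sandwich}
\end{gather}
Thus $F_\mu\ge F^\star$, and the conditions $F(x)=F^\star$, $F_\mu(x)=F^\star$, and $G_\mu(x)=0$ are equivalent.

\subsection{Exponentially stable sets of equilibria}

We call $S\subseteq\bbR^n$ \emph{exponentially stabilizable} if there are a Lipschitz vector field $v:\bbR^n\to\bbR^n$ that vanishes on $S$ and constants $c,\rho>0$ such that every solution of $\dot x=v(x)$ satisfies
\begin{equation}
d(x(t))\ \le\ c\,\mre^{-\rho t}\,d(x(0)),\qquad t\ge0.
\label{eq.ges}
\end{equation}
For any $\Lambda$-Lipschitz $v$ that vanishes on $S$ we have
\begin{equation}
\|v(x)\|\le\Lambda\,d(x)\qquad\text{and hence}\qquad d(x(t))\ge\mre^{-\Lambda t}d(x(0)).
\label{eq.lower}
\end{equation}
We will verify~\eqref{eq.ges} with an integral test in the spirit of Datko~\cite{dat70}.

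\begin{lemma}
\label{lem.datko}
Let $v$ be $\Lambda$-Lipschitz and vanish on $S$. If there are $p,M>0$ such that every solution satisfies $\int_0^\infty d(x(t))^p\,\mrd t\le M d(x(0))^p$, then~\eqref{eq.ges} holds.
\end{lemma}

\begin{proof}
Let $J(t):=\int_t^\infty d(x(\tau))^p\,\mrd\tau$. The hypothesis gives $\dot J\le-J/M$, and~\eqref{eq.lower} gives $J(t)\ge d(x(t))^p/(p\Lambda)$. Thus $d(x(t))^p\le p\Lambda M\,\mre^{-t/M}d(x(0))^p$.
\end{proof}

Our constructions take place outside $S$ and rely on two standard facts.

\smallskip\noindent
\emph{Gluing.} If a map $u$ satisfies $\|u\|\le\Lambda d$ on $\bbR^n$ and is locally $\Lambda$-Lipschitz outside $S$, then it is $\Lambda$-Lipschitz. This is clear along a segment $[x,x']$ that misses $S$. If the segment contains $a\in S$, then $\|u(x)-u(x')\|\le\Lambda\|x-a\|+\Lambda\|a-x'\|=\Lambda\|x-x'\|$.

\smallskip\noindent
\emph{Whitney cover} (cf.~\cite[Chapter~VI]{ste70}). There are points $p_1,p_2,\ldots\notin S$, with $\ell_i:=d(p_i)$, and smooth functions $\chi_i:\bbR^n\to[0,1]$ supported in the interior of $B_i:=B(p_i,\ell_i/2)$ with the following properties. Each $x\notin S$ satisfies $\chi_i(x)=1$ for some $i$ and has a neighborhood that meets at most $N$ of the balls $B_i$. Moreover, $\|\nabla\chi_i\|\le N/\ell_i$ and $\|\nabla^2\chi_i\|\le N/\ell_i^2$. Here, $N$ depends only on $n$. Note that $\ell_i/2\le d\le3\ell_i/2$ on $B_i$.

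\subsection{Linear contractibility}

The set $S$ is \emph{linearly contractible} if there is $\lambda\ge1$ such that, for all $a\in S$ and all $R>0$, the inclusion
\[
S\cap B(a,R)\ \hookrightarrow\ S\cap B(a,\lambda R)
\]
is homotopic to a constant map. This notion comes from quantitative topology; see~\cite{sem96}. It depends only on the metric space $S$, and it is preserved by bi-Lipschitz bijections.

\begin{lemma}
\label{lem.retract}
(i) The set $S\subseteq\bbR^n$ is linearly contractible if and only if there are $C\ge1$ and a continuous map $r:\bbR^n\to S$ such that
\begin{equation}
\|r(x)-x\|\le C\,d(x)\qquad\text{for all }x.
\label{eq.r}
\end{equation}
(ii) In this case there is $C_0\ge1$ such that, for every $\varepsilon\in(0,1)$, some Lipschitz map $q:\bbR^n\to\bbR^n$ satisfies
\begin{equation}
\|q(x)-x\|\le C_0\,d(x),\qquad d(q(x))\le\varepsilon\,d(x)\qquad\text{for all }x.
\label{eq.q}
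\end{equation}
\end{lemma}

Part (i) follows from a well-known extension argument~\cite{sem96}. In part (ii), the Lipschitz constant of $q$ depends on $\varepsilon$ but $C_0$ does not. We prove both parts in Appendix~\ref{sec.app}.

\section{Global exponential stability of PL sets}
\label{sec.ges}

In this section, we show that the proximal gradient flow stabilizes the solution set and that no Lipschitz dynamics can stabilize a set that is not a PL set.

\subsection{Convergence of the trajectories}

The next lemma combines the decay estimate of~\cite[Theorem~3]{mogjov21} with the classical length argument of {\L}ojasiewicz~\cite{loj63}; see also~\cite{botcse18}. It supplies the rate for $x(t)$ that is left open in~\cite[Remark~4]{mogjov21}.

\begin{lemma}
\label{lem.flow}
Let Assumption~\ref{as.pl} hold. Then the set $S$ of minimizers is nonempty, and every solution of~\eqref{eq.flow} converges to a point $x^\infty\in S$ with
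\[
\|x(t)-x^\infty\|\le c\,\mre^{-\rho t}d(x(0)),\qquad
\rho=\frac{\gamma\mu(1-\mu L_f)}{2},\quad
c=\frac{\sqrt{2(1+\mu L_f)}}{(1-\mu L_f)\sqrt{\gamma\mu}}.
\]
\end{lemma}

\begin{proof}
Let $E:=F_\mu-F^\star$. The vector field in~\eqref{eq.flow} is $3$-Lipschitz, so $E>0$ along every nonconstant solution. By~\eqref{eq.grad}, $\dot E\le-\mu(1-\mu L_f)\|G_\mu\|^2$. Assumption~\ref{as.pl} then yields
\[
\dot E\le-2\rho E,\qquad
\frac{\mrd}{\mrd t}\sqrt E\le-\frac{(1-\mu L_f)\sqrt\gamma}{2}\,\|\dot x\|.
\]
Thus the solution has finite length, its limit satisfies $E(x^\infty)=0$, and
\[
\|x(t)-x^\infty\|\le\frac{2\,\mre^{-\rho t}\sqrt{E(x(0))}}{(1-\mu L_f)\sqrt\gamma}.
\]
Taking $z$ in~\eqref{eq.fbe} to be a minimizer nearest to $x$ gives $E(x)\le(1+\mu L_f)\,d(x)^2/(2\mu)$, and the result follows.
\end{proof}

\subsection{A converse theorem}

For the converse we construct a Lyapunov function and smooth it, as in~\cite{wil69,linsonwan96}. Smoothing at a scale proportional to $d$ provides the bound on the second derivatives that we need.

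\begin{theorem}
\label{thm.equiv}
For a nonempty closed set $S\subseteq\bbR^n$, the following are equivalent.
\begin{enumerate}
\item[(a)] $S$ is a PL set.
\item[(b)] $S$ is exponentially stabilizable.
\item[(c)] $S$ is the zero set of a function $H\ge0$ that has a Lipschitz gradient and satisfies $\|\nabla H\|^2\ge\gamma_0H$ on $\bbR^n$ for some $\gamma_0>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem.flow} shows that (a) implies (b).

Assume (b). Let $v$ be $\Lambda$-Lipschitz with flow $\phi_t$, choose $T>0$ with $c\,\mre^{-\rho T}\le1/2$, and set
\[
W(x):=\int_0^T d(\phi_t(x))\,\mrd t.
\]
This function is Lipschitz, vanishes on $S$, and satisfies $W\ge T\mre^{-\Lambda T}d$ by~\eqref{eq.lower}. Its derivative along the flow is $d(\phi_T(x))-d(x)$, so $\langle\nabla W,v\rangle\le-d/2$ almost everywhere.

Let $W_i$ be the convolution of $W$ with a standard mollifier of radius $\varepsilon\ell_i$. Since $W$, $v$, and $d$ are Lipschitz, on $B_i$ we have
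\[
|W_i-W|=O(\varepsilon d),\quad
\|\nabla W_i\|=O(1),\quad
\|\nabla^2W_i\|=O\Big(\frac1{\varepsilon d}\Big),\quad
\langle\nabla W_i,v\rangle\le-\frac d2+O(\varepsilon d),
\]
with constants independent of $i$ and $\varepsilon$. Let $\pi_i:=\chi_i/\sum_j\chi_j$, and define $U:=\sum_i\pi_iW_i$ outside $S$ and $U:=0$ on $S$. Since $\sum_i\pi_i=1$ outside $S$,
\begin{align*}
\nabla U&=\sum_i\big(\pi_i\nabla W_i+(W_i-W)\nabla\pi_i\big),\\
\nabla^2U&=\sum_i\big(\pi_i\nabla^2W_i+\nabla\pi_i\nabla W_i^T+\nabla W_i\nabla\pi_i^T+(W_i-W)\nabla^2\pi_i\big).
\end{align*}
Hence $|U-W|=O(\varepsilon d)$ and $\langle\nabla U,v\rangle\le-d/2+O(\varepsilon d)$. Fix $\varepsilon$ so small that $U>0$ and $\langle\nabla U,v\rangle\le-d/4$ outside $S$. There we then have
\[
U=O(d),\qquad \frac1{4\Lambda}\le\|\nabla U\|=O(1),\qquad \|\nabla^2U\|=O(1/d).
\]
The function $H:=U^2$ is $O(d^2)$, so it is differentiable with zero gradient at each point of $S$. Outside $S$, its gradient is $O(d)$ and its Hessian is bounded. By gluing, $\nabla H$ is Lipschitz. Finally, $\|\nabla H\|^2=4H\|\nabla U\|^2\ge H/(4\Lambda^2)$ outside $S$, which proves (c).

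Assume (c), and let $L_f>0$ be a Lipschitz constant of $\nabla H$. Set $f(x):=-L_f\|x\|^2/2$ and $g:=H-f$, so that $g$ is convex and $F=H$. For $\mu\in(0,1/L_f)$ and $\nu:=L_f+1/\mu$, definition~\eqref{eq.fbe} becomes
\[
F_\mu(x)=\min_z\Big(H(z)+\frac\nu2\|z-x\|^2\Big).
\]
The minimizer satisfies $\nabla H(z)=\nu(x-z)=\nu\mu G_\mu(x)$. Therefore $F_\mu(x)\le(\nu^2/\gamma_0+\nu/2)\,\mu^2\|G_\mu(x)\|^2$, which proves (a).
\end{proof}

\begin{corollary}
\label{cor.nec}
Every PL set is linearly contractible.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem.flow}, the map $r:x(0)\mapsto x^\infty$ is a locally uniform limit of the flow maps of~\eqref{eq.flow}, and it satisfies~\eqref{eq.r}. Lemma~\ref{lem.retract}(i) applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm.equiv} makes it easy to recognize singular PL sets. Let $S$ consist of the matrices of a given size with rank at most $k$, and use the Frobenius norm. Let $-v(X)$ be the projection of $X$ onto the spectral norm ball of radius $\sigma_{k+1}(X)$. This vector field is Lipschitz and vanishes on $S$. Its flow keeps the singular vectors fixed, and $\dot\sigma_i=-\min\{\sigma_i,\sigma_{k+1}\}$, so $d(X(t))=\mre^{-t}d(X(0))$. Thus the low-rank matrices form a PL set. Restricting to diagonal matrices shows the same for $k$-sparse vectors.
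\end{remark}

\section{Characterization of PL sets in the plane}
\label{sec.plane}

We next show that the converse of Corollary~\ref{cor.nec} holds for $n=2$, where the condition also takes an elementary form.

\begin{theorem}
\label{thm.plane}
For a nonempty closed set $S\subseteq\bbR^2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $S$ is a PL set.
\item[(b)] $S$ is linearly contractible.
\item[(c)] The complement of $S$ has no bounded component, and there is $\beta$ such that any two points $a,b\in S$ are joined by a path in $S$ of diameter at most $\beta\|a-b\|$.
\end{enumerate}
\end{theorem}

We stabilize $S$ by flowing along hyperbolic geodesics of its complement. The link between the path condition in (c) and the behavior of these geodesics comes from the theory of John disks~\cite{gehhagmar89,nakvai91}; we derive the estimate that we need directly. We use the theorems of Koebe and Bieberbach~\cite[Chapter~1]{pom92}: if $\psi$ is holomorphic and injective on the open disk with center $\zeta$ and radius $\varrho$, then
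\begin{equation}
\varrho\,|\psi''(\zeta)|\le4\,|\psi'(\zeta)|,
\label{eq.bieb}
\end{equation}
and the image contains the open disk with center $\psi(\zeta)$ and radius $\varrho|\psi'(\zeta)|/4$.

\begin{proof}
By Corollary~\ref{cor.nec}, (a) implies (b). Assume (b) and let $r$ satisfy~\eqref{eq.r}. The path $r([a,b])$ has diameter at most $(1+C)\|a-b\|$. Suppose that the complement had a bounded component $\Omega$. The map that equals $r$ on $\Omega$ and the identity elsewhere would then be continuous, equal to the identity outside a bounded set, and not surjective. This contradicts Brouwer's theorem, so (c) holds.

Now assume (c) and identify $\bbR^2$ with $\bbC$. Since convex sets are PL sets, we may assume that $S$ is neither a point nor the whole plane. By Theorem~\ref{thm.equiv}, it suffices to show that $S$ is exponentially stabilizable.

\smallskip\noindent
\emph{Step 1: the vector field.} Let $\bbH:=\{\zeta=\xi+\mri\eta:\eta>0\}$. For each component $\Omega$ of $\bbC\setminus S$ we choose a holomorphic surjection $\psi:\bbH\to\Omega$ as follows. Note that $S$ is connected.
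\begin{itemize}
\item If $S$ is unbounded, then $\Omega$ is simply connected. Since $\Omega$ is unbounded, its Riemann map is unbounded near some point of the unit circle. Moving this point to infinity gives a conformal bijection $\psi:\bbH\to\Omega$ that is unbounded outside every bounded subset of $\bbH$. We set $\bar\eta:=\infty$.
\item If $S$ is compact, then $\Omega=\bbC\setminus S$, and there is a conformal bijection $\psi_0:\{|w|>1\}\to\Omega$ such that $\psi_0(w)/w$ has a finite nonzero limit at infinity. We set $\psi(\zeta):=\psi_0(\mre^{-\mri\zeta})$ and $\bar\eta:=1$. This map is injective on vertical strips of width less than $2\pi$.
\end{itemize}
Let $\varrho(\zeta):=\min\{\eta,\bar\eta\}$. Define $v:=0$ on $S$ and
\[
v(\psi(\zeta)):=-\mri\,\varrho(\zeta)\,\psi'(\zeta).
\]
In the compact case this is well defined by periodicity. The map $\psi$ is injective on the disk with center $\zeta$ and radius $\varrho(\zeta)$, so Koebe's theorem gives $|v|\le4d$. By~\eqref{eq.bieb}, the derivative of $v$ outside $S$ has norm at most $1+\varrho|\psi''/\psi'|\le5$. By gluing, $v$ is Lipschitz. Its nonconstant trajectories are $\psi(\xi+\mri\eta(t))$, where $\dot\eta=-\min\{\eta,\bar\eta\}$.

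\smallskip\noindent
\emph{Step 2: a short arc with both ends on $S$.} Fix $\zeta_0=\xi_0+\mri\eta_0$ with $\eta_0\le\bar\eta$, let $x_0:=\psi(\zeta_0)$, and rescale:
\[
\Psi(\zeta):=\frac{\psi(\xi_0+\eta_0\zeta)-x_0}{|v(x_0)|},\qquad
\tilde S:=\frac{S-x_0}{|v(x_0)|}.
\]
Then $\Psi(\mri)=0$, $|\Psi'(\mri)|=1$, $\Psi$ is injective for $|\xi|\le3$, and
\begin{equation}
|\Psi''/\Psi'|\le4/\eta\qquad\text{for }0<\eta\le1.
\label{eq.dist}
\end{equation}
In particular, $|\Psi|\le2\mre^8$ on the segment $[-2+\mri,2+\mri]$.

The weight $m(u):=1/((\mre+u)\log(\mre+u))$ satisfies $\int_0^\infty m(u)\,\mrd u=\infty$, whereas the area integral $A:=\iint_{\bbC}m(|w|)^2$ is finite. By the Cauchy-Schwarz inequality and the injectivity of $\Psi$,
\[
\int_1^2\Big(\int_0^1m(|\Psi|)\,|\Psi'|\,\mrd\eta\Big)^2\mrd\xi\ \le\ A.
\]
Hence the inner integral is at most $\sqrt A$ for some $\xi_+\in[1,2]$ and, in the same way, for some $\xi_-\in[-2,-1]$. Let $P:=(\xi_-,\xi_+)\times(0,1)$. Since the integral of $m$ diverges, there is an absolute constant $R$ such that $|\Psi|\le R$ on the top side and on both vertical sides of $P$. The images of the vertical sides therefore have finite length, and they have limits $a_\pm$ as $\eta\to0$. These limits lie on the boundary of $\Psi(\bbH)$ and hence in $\tilde S$. In particular,
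\begin{equation}
d(x_0)\le R\,|v(x_0)|.
\label{eq.dv}
\end{equation}

\smallskip\noindent
\emph{Step 3: the arc cuts off a small region.} By (c), we can join $a_+$ to $a_-$ by a path in $\tilde S\cap B(0,R')$, where $R':=(1+2\beta)R$. Together with the image of the three sides of $P$, this path forms a closed curve $\Gamma\subset B(0,R')$. The set $\Psi(\bbH)\setminus\Gamma$ has two components. One is $\Psi(P)$, and the other is unbounded by our choice of $\psi$. The winding number of $\Gamma$ vanishes on the unbounded component, and it changes by one across the image of the top side of $P$. It is thus nonzero on $\Psi(P)$, which implies $\Psi(P)\subset B(0,R')$.

\smallskip\noindent
\emph{Step 4: the integral test.} By~\eqref{eq.dist}, $|\Psi'(\mri\eta)|\le\mre^4|\Psi'(\xi+\mri\eta)|$ for $|\xi|<\eta<1$. Along the trajectory from $x_0$, the substitution $\eta=\mre^{-t}$ therefore gives
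\[
\frac1{|v(x_0)|^2}\int_0^\infty|v(x(t))|^2\,\mrd t
=\int_0^1\eta\,|\Psi'(\mri\eta)|^2\,\mrd\eta
\le\frac{\mre^8}2\iint_P|\Psi'|^2
\le\frac{\mre^8}2\,\pi R'^2.
\]
Since $|v|\le4d$ and~\eqref{eq.dv} holds at every point of this trajectory, we obtain $\int_0^\infty d(x(t))^2\,\mrd t\le M d(x_0)^2$, where $M$ depends only on $\beta$.

It remains to consider compact $S$ and $\eta_0>1$. For $\eta\ge1$, the function $\mre^{-\eta}d(\psi(\zeta))$ lies between two positive constants and $\dot\eta=-1$. Thus $d(x(t))=O(\mre^{-t}d(x_0))$ until $\eta$ reaches $1$, and from then on the previous estimate applies. Lemma~\ref{lem.datko} with $p=2$ completes the proof.
\end{proof}

\begin{remark}
Condition (c) involves no smoothness. It holds for every finite tree of line segments and for the von Koch arc, so these are PL sets. It fails for two externally tangent disks and for the cusp $x_1^2=x_2^3$, although both sets are contractible. It also fails, at large scales, for the parabola $x_2=x_1^2$. The parabola is the set of minimizers of the smooth PL function $(x_2-x_1^2)^2$, but no PL function with a Lipschitz gradient has this set of minimizers.
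\end{remark}

\section{Characterization of PL sets in arbitrary dimension}
\label{sec.general}

For $n\ge3$, the way in which $S$ sits in $\bbR^n$ matters. We first illustrate this and then show that additional variables remove the dependence on the embedding.

\subsection{An obstruction}

Knotting is incompatible with the criterion of~\cite{boucrireb26} for smooth functions, and it remains an obstruction here.

\begin{lemma}
For every $n\ge3$, some linearly contractible subset of $\bbR^n$ is not a PL set.
\end{lemma}

\begin{proof}
Let $S_0\subset\bbR^3$ be a smooth curve that agrees with a straight line outside a ball and is tied in a trefoil knot inside it, and let $S:=S_0\times\bbR^{n-3}$. This set is bi-Lipschitz equivalent to $\bbR^{n-2}$ and is thus linearly contractible. The fundamental group of its complement is the trefoil group, which is not abelian~\cite{rol76}. For small $\varepsilon$, the set $\{0<d<\varepsilon\}$ is homotopy equivalent to a circle.

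If~\eqref{eq.ges} held, each flow map $\phi_t$ would be a homeomorphism of $\bbR^n\setminus S$. For large $t$, it would carry any two given loops with a common base point into $\{0<d<\varepsilon\}$, where their classes commute. The group would thus be abelian, a contradiction.
\end{proof}

\subsection{Stabilization with a memory and a clock}

We now state our main result.

\begin{theorem}
\label{thm.main}
For a nonempty closed set $S\subseteq\bbR^n$, the following are equivalent.
\begin{enumerate}
\item[(a)] $S$ is linearly contractible.
\item[(b)] $S\times\{0\}\times\bbR$ is a PL set in $\bbR^n\times\bbR^n\times\bbR$.
\item[(c)] For some $j\ge0$, the set $S\times\bbR^j$ is bi-Lipschitz equivalent to a PL set in some Euclidean space.
\end{enumerate}
\end{theorem}

The iteration $x^+=q(x)$ from Lemma~\ref{lem.retract} approaches $S$ geometrically, and we imitate it in continuous time. A memory $y\in\bbR^n$ first moves towards $q(x)$ while $x$ is held, and then $x$ moves towards $y$ while $y$ is held. A clock $s\in\bbR$ schedules these two phases.

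The difficulty is that the clock has to stop on the target set. Updates must then be scheduled more and more densely as the error decreases, and the schedule must depend continuously on the error. Some updates are therefore only partly executed, and a partial update can increase the error. We confine this effect to widely separated ranges of the error.

The idea of spending one extra factor, along which a retraction is applied more and more often, goes back to Miller's work on mapping cylinder neighborhoods~\cite{mil76}. That work is topological and provides neither Lipschitz bounds nor rates; our proof does not use its results.

\begin{proof}
Clearly, (b) implies (c). If (c) holds, then $S\times\bbR^j$ is linearly contractible by Corollary~\ref{cor.nec}, and projecting the contractions onto $S$ gives (a). It remains to prove that (a) implies (b).

\smallskip\noindent
\emph{Step 1: the dynamics.} Take $C_0$ from Lemma~\ref{lem.retract}(ii), set $C_1:=4C_0$, and fix an even integer $K>4C_1^2$. Let $q$ satisfy~\eqref{eq.q} with $\varepsilon=1/(2K)$. For $k\in\bbZ$, define
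\[
h_k:=K^{-k},\qquad b_k:=\frac{h_k}{2C_1},\qquad
\theta:=\frac1{4C_1^2K},\qquad \tau:=\frac1{2C_1K}.
\]
These constants satisfy
\begin{equation}
h_{k+2}<\theta h_k,\qquad h_{k+1}\le b_k,\qquad 2C_1\theta h_k=b_{k+1}.
\label{eq.const}
\end{equation}
Let $\chi:\bbR\to[0,1]$ be Lipschitz, equal to one on $[2\theta,1/2]$, and equal to zero outside $(\theta,1)$. Let $\mathcal I:=[\frac12,\frac12+\frac1{4K}]$. Let $\alpha_1,\alpha_2\ge0$ be Lipschitz $1$-periodic functions, each with integral $\log(1/\tau)$ over a period. Modulo one, $\alpha_1$ is supported in the first half of $\mathcal I$ and $\alpha_2$ in the second half. With the error $D:=d(x)+\|y-x\|$, consider
\begin{equation}
\dot y=\omega_1\,(q(x)-y),\qquad
\dot x=\omega_2\,(y-x),\qquad
\dot s=D,
\label{eq.sys}
\end{equation}
where
\[
\omega_i:=\sum_{k\in\bbZ}\frac D{h_k}\,\chi\Big(\frac D{h_k}\Big)\,\alpha_i\Big(\frac s{h_k}\Big).
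\]

The vector field vanishes for $D=0$. To see that it is Lipschitz, note that the $k$th term of $\omega_i$ is bounded uniformly in $k$, has Lipschitz constant $O(1/h_k)$, and vanishes for $D\ge h_k$. It multiplies a Lipschitz map whose norm is at most $C_0D$. Each product is thus Lipschitz with a constant independent of $k$. By~\eqref{eq.const}, at most two terms are nonzero at any point, so the sums are Lipschitz as well.

In the coordinates $(x,y-x,s)$, the distance to $S\times\{0\}\times\bbR$ lies between $D/\sqrt2$ and $D$. By Lemma~\ref{lem.datko} with $p=1$ and Theorem~\ref{thm.equiv}, it suffices to prove that every solution with initial error $D_0>0$ satisfies
\begin{equation}
\int_0^\infty D\,\mrd t\ =\ s_\infty-s(0)\ \le\ 3D_0/\theta,\qquad s_\infty:=\lim_{t\to\infty}s(t).
\label{eq.goal}
\end{equation}
Along such a solution $D$ remains positive, so we can use $s\in[s(0),s_\infty)$ as the independent variable.

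\smallskip\noindent
\emph{Step 2: gates.} In the half-plane $\{(s,D):D>0\}$, we call the rectangles
\[
h_k(l+\mathcal I)\times[\theta h_k,h_k],\qquad l\in\bbZ,
\]
the \emph{gates of level $k$}. If $s/h_k\in\bbZ+\mathcal I$, then $s/h_{k+1}\in\bbZ+[0,\frac14]$ because $K$ is even. Hence distinct gates whose levels differ by at most one have disjoint $s$-ranges. By~\eqref{eq.const}, gates whose levels differ by two or more have disjoint $D$-ranges. The gates thus form a disjoint and locally finite family.

Outside the gates, $x$, $y$, and $D$ are constant. In a gate of level $k$,
\begin{equation}
\frac{\mrd y}{\mrd s}=\frac{\chi(D/h_k)\,\alpha_1(s/h_k)}{h_k}\,(q(x)-y),\qquad
\frac{\mrd x}{\mrd s}=\frac{\chi(D/h_k)\,\alpha_2(s/h_k)}{h_k}\,(y-x).
\label{eq.gate}
\end{equation}
The right-hand sides vanish on the top and bottom sides of the gate. By uniqueness, a solution can therefore enter a gate only through the left side, and it then stays in the gate until it reaches the right side. We establish two properties of such a crossing.

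\smallskip\noindent
(P1) \emph{During a crossing, $D$ never exceeds $C_1$ times its value at any earlier moment of that crossing.}

Let $x'$, $y'$, and $D'$ be the earlier values. By~\eqref{eq.gate}, $y$ first moves towards $q(x')$ with $x$ fixed, and then $x$ moves towards $y$ with $y$ fixed; the first phase may already be over. Both points thus remain in the convex hull of $x'$, $y'$, and $q(x')$, which lies in $B(x',C_0D')$. Hence $D\le D'+3C_0D'\le C_1D'$.

\smallskip\noindent
(P2) \emph{A gate of level $k$ that is entered with $D\le b_k$ is left with $D\le b_{k+1}$.}

By (P1), $D\le h_k/2$ throughout the crossing. If $D<2\theta h_k$ at some moment, the claim follows from (P1) and~\eqref{eq.const}. Otherwise, $\chi(D/h_k)=1$ throughout. The entry values $x',y',D'$ and the exit values $x'',y'',D''$ then satisfy
\[
y''-q(x')=\tau\,(y'-q(x')),\qquad x''-y''=\tau\,(x'-y''),
\]
and therefore
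\[
D''\le d(q(x'))+\|y''-q(x')\|+2\|x''-y''\|\le(\varepsilon+4C_0\tau)\,D'=D'/K\le b_{k+1}.
\]

\smallskip\noindent
\emph{Step 3: progress is never lost.} Call a value of $s$ \emph{free} if $(s,D(s))$ lies outside the gates or on a vertical side of a gate. We claim that if $D\le b_k$ at a free value, then $D\le b_k$ at all later free values.

Between two free values the solution crosses finitely many gates, so it is enough to consider a single gate that is entered with $D\le b_k$. Its level $j$ is at least $k-1$, because $\theta h_{k-2}>h_k>b_k$. If $j\in\{k-1,k\}$, then (P2) gives $D\le b_{j+1}\le b_k$ at the exit. If $j>k$, then $D\le h_{k+1}\le b_k$ on the whole gate.

\smallskip\noindent
\emph{Step 4: progress is made.} Let $s'$ be free with $D(s')\le b_k$, and let $s'+2h_k<s_\infty$. We claim that $D\le b_{k+1}$ at some free value in $[s',s'+2h_k]$.

Let $s_1\in[s',s'+h_k)$ be the left end of the $s$-range of a gate of level $k$. Suppose first that $s_1$ is free, so that $D(s_1)\le b_k$ by Step~3. If $D(s_1)\le b_{k+1}$, we are done. Otherwise $\theta h_k<D(s_1)\le b_k$, so the solution enters this gate and (P2) applies.

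Suppose now that $s_1$ is not free. At $s_1$ the solution is then crossing another gate, which it entered at a free value no smaller than $s'$. By Step~3, the level of that gate is at least $k-1$. Its $s$-range contains $s_1$, so by Step~2 its level is at least $k+2$. The solution leaves it before $s_1+h_k$, with $D\le h_{k+2}\le b_{k+1}$. This proves the claim.

\smallskip\noindent
\emph{Step 5: the clock runs out.} If $s'$ is free and $D(s')\le b_k$, then
\begin{equation}
s_\infty\le s'+4h_k.
\label{eq.budget}
\end{equation}
Indeed, $\sum_{j\ge k}2h_j\le4h_k$. If~\eqref{eq.budget} failed, repeated use of Step~4 would show that $D$ takes arbitrarily small values on the compact interval $[s',s'+4h_k]$, on which it is continuous and positive.

Finally, let $s'$ be the first free value. If $s'>s(0)$, the solution starts in a gate whose level $j$ satisfies $\theta h_j\le D_0$. In either case, $s'\le s(0)+D_0/\theta$ and, by (P1), $D(s')\le C_1D_0$. Choose $k$ with $b_{k+1}<C_1D_0\le b_k$. Then $h_k=2C_1Kb_{k+1}<D_0/(2\theta)$, and~\eqref{eq.budget} gives~\eqref{eq.goal}.
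\end{proof}

\begin{remark}
By Theorem~\ref{thm.equiv}, the term ``PL set'' in Corollary~\ref{cor.nec} and in Theorems~\ref{thm.plane} and~\ref{thm.main} can be replaced by ``set of minimizers of a globally PL function with a Lipschitz gradient.'' Thus, up to one flat direction, linearly contractible sets play the role for this class that contractible manifolds play for smooth PL functions~\cite{boucrireb26}.
\end{remark}

\section{Concluding remarks}
\label{sec.conclusion}

We have examined the solution sets that are compatible with the proximal PL condition. They coincide with the globally exponentially stable sets of equilibria of Lipschitz dynamics, and all of them are linearly contractible. This property characterizes them in the plane and, after multiplication by a line and embedding in $\bbR^{2n+1}$, in every dimension. We have not found a geometric description of the PL sets within a fixed $\bbR^n$ with $n\ge3$, and we do not know whether the factor $\bbR$ in Theorem~\ref{thm.main}(b) can always be removed by further increasing the dimension. In the corresponding topological problem, the extra factor can be removed by the methods of~\cite{qui79}.

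\appendix

\section{Proof of Lemma~\ref{lem.retract}}
\label{sec.app}

\emph{Part (i).} If $r$ satisfies~\eqref{eq.r}, then $r$ is the identity on $S$, and $\|r(y)-a\|\le(C+1)\|y-a\|$ for $a\in S$. The homotopy $(x,t)\mapsto r(a+t(x-a))$, $t\in[0,1]$, shows that $S$ is linearly contractible with $\lambda=C+1$.

Conversely, let $S$ be linearly contractible. Subdividing Whitney cubes~\cite[Chapter~VI]{ste70} gives a locally finite triangulation of $\bbR^n\setminus S$ in which the diameter of each simplex is at most its distance to $S$. The values of $d$ on a simplex then differ by a factor of at most two. Let $r$ send each vertex to a nearest point of $S$.

Suppose that $r$ is defined and continuous on the $j$-skeleton, with values in $S$ and $\|r(x)-x\|\le A_jd(x)$. This holds for $j=0$ with $A_0=1$. If $\Delta$ is a $(j+1)$-simplex with a vertex $p$, then
\[
r(\partial\Delta)\subseteq S\cap B\big(r(p),(2A_j+2)\,d(p)\big).
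\]
Hence $r$ extends continuously to $\Delta$ with values in $S\cap B(r(p),\lambda(2A_j+2)d(p))$, and the required bound holds with $A_{j+1}:=4\lambda(A_j+1)+4$. After $n$ steps, set $r(x):=x$ on $S$. Then~\eqref{eq.r} holds with $C=A_n$, and this inequality also gives continuity at the points of $S$.

\medskip\noindent
\emph{Part (ii).} We use the Whitney cover from Section~\ref{sec.setup} and set
\[
C_0:=(C+3)^N,\qquad M:=2C_0,\qquad \delta:=\varepsilon/(2C_0).
\]
We first construct maps $r_i:B(p_i,M\ell_i)\to\bbR^n$ with a common Lipschitz constant $\Lambda$ such that
\begin{equation}
d(r_i(y))\le\delta\ell_i,\qquad \|r_i(y)-y\|\le C\,d(y)+\delta\ell_i.
\label{eq.ri}
\end{equation}
Let $d_i$ be the distance to the rescaled set $(S-p_i)/\ell_i$, and let $\tilde r_i$ be the corresponding rescaling of $r$. Each $d_i$ is $1$-Lipschitz with $d_i(0)=1$. Put $M':=M+C(M+1)+1$ and $\delta':=\delta/(C+1)$. By the Arzel\`a-Ascoli theorem, there is a finite index set $\mathcal J$ such that every $d_i$ is within $\delta'$ of some $d_j$, $j\in\mathcal J$, uniformly on $B(0,M')$. For each $j\in\mathcal J$, choose a polynomial map $Q_j$ that is within $\delta'$ of $\tilde r_j$ on $B(0,M)$; it maps this ball into $B(0,M')$. For such a pair $(i,j)$ and $y\in B(0,M)$,
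\[
d_i(Q_j(y))\le2\delta'\le\delta,\qquad
\|Q_j(y)-y\|\le C\,d_j(y)+\delta'\le C\,d_i(y)+\delta.
\]
Thus $r_i(y):=p_i+\ell_iQ_j((y-p_i)/\ell_i)$ satisfies~\eqref{eq.ri}. A common Lipschitz constant exists because $\mathcal J$ is finite.

For $x\notin S$, let $q_0:=x$ and, for $i=1,2,\ldots$, let
\[
q_i:=
\begin{cases}
q_{i-1}+\chi_i(x)\,\big(r_i(q_{i-1})-q_{i-1}\big),&x\in B_i,\\
q_{i-1},&x\notin B_i.
\end{cases}
\]
The first case occurs at most $N$ times, and we let $q(x)$ be the final value. On $S$, we set $q(x):=x$.

Let $u_i:=d(x)+\|q_i-x\|$, so that $d(q_i)\le u_i$. When $x\in B_i$ we have $\ell_i\le2d(x)$, and~\eqref{eq.ri} gives
\begin{equation}
\|r_i(q_{i-1})-q_{i-1}\|\le C\,d(q_{i-1})+2\delta\,d(x)\le(C+2)\,u_{i-1}.
\label{eq.step}
\end{equation}
By induction, $u_i\le C_0d(x)$ for all $i$. The same induction shows that each step is well defined, since $\|q_{i-1}-p_i\|\le u_{i-1}\le M\ell_i$ for $x\in B_i$. This proves the first inequality in~\eqref{eq.q}.

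At some step $\chi_i(x)=1$, and then $d(q_i)\le2\delta d(x)$. By~\eqref{eq.step}, each later step with $x\in B_i$ satisfies $d(q_i)\le(C+1)d(q_{i-1})+2\delta d(x)$. Hence $d(q(x))\le2\delta(C+2)^Nd(x)\le\varepsilon d(x)$, which is the second inequality in~\eqref{eq.q}.

Finally, by~\eqref{eq.step}, $\|\nabla\chi_i\|\,\|r_i(q_{i-1})-q_{i-1}\|\le N(C+2)M$ on $B_i$. Each step thus replaces a local Lipschitz constant $\Lambda'$ by at most $(1+\Lambda)\Lambda'+N(C+2)M$. At most $N$ steps are active near any point, so $q$ is locally Lipschitz outside $S$ with a uniform constant. Gluing, applied to $q(x)-x$, shows that $q$ is Lipschitz on $\bbR^n$. \qed

\end{document}
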